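# Bang-Bang Optimal Designs for the Electromagnetic Cloaking Problem with an Exterior Design Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a cloak from finitely many lossless materials for the scalar Helmholtz equation in two or three dimensions. The infimum of this integer optimal control problem is known to equal the minimum of its continuous relaxation. We prove that it is attained under the following geometric condition. The complement of the protected region is connected and contains the design region, and the protected region either stays away from the outer boundary or has a convex corner or edge inside the domain. In this case, every local minimizer of the relaxation uses only the two extreme materials, and both problems have the same local and global minimizers. The result holds for any fixed wave number, for Sommerfeld and Robin conditions, and for deterministic or random incident waves. It requires neither regularization nor a hypothesis on the adjoint state. Consequently, whenever the relaxed iterates converge weakly\* to a local minimizer, their sum-up roundings converge in norm, and so do median filterings of vanishing radius. An example shows that the bang-bang property can fail without the geometric condition.

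## 1 Introduction

In the cloaking problem considered here, material is distributed over a design region $D_c$ so that the total field, the sum of the incident and scattered waves, has minimal $L^2$ norm in a protected region $D_o$. Haslinger and Mäkinen [10] treat this task by topology optimization. Vogt, Leyffer, and Munson [23] formulate it as a mixed-integer PDE-constrained optimization problem and also allow for an uncertain angle of incidence. We write (P) for the problem with finitely many materials and (R) for the relaxation that admits all intermediate material values.

Our starting point is the work of Leyffer, Manns, and Winckler [15]. Their main result [15, Theorems 4.6 and 4.9], stated for small wave numbers, is the identity $\inf(\mathrm P)=\min(\mathrm R)$. They obtain minimizing sequences by sum-up rounding (SUR) [16, 21], which approximates relaxed controls in the weak\* topology. The identity rests only on compactness of the control-to-state operator [14], so a standard Fredholm argument extends it to all wave numbers. It does not say whether (P) has a solution, and [15, Remark 4.7] leaves open the possibility that it has none. Accordingly, rounded designs might chatter indefinitely, and the median filter that is used against chattering in [15] comes without a guarantee. More recent work on this benchmark adds a total variation penalty [2], which enforces existence but changes the problem.

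We show that no penalty is needed for existence. Under a condition on the position of $D_c$ and $D_o$ (Assumption 2.3), and for every fixed wave number, each local minimizer of (R) is *bang-bang*: it takes only the smallest and the largest material value. Hence

$$\min(\mathrm P)=\min(\mathrm R)>0,$$

and the two problems have the same local and global minimizers (Theorem 4.6). If the relaxed iterates approach such a minimizer weakly\*, then SUR converges in norm, and a median filter of vanishing radius preserves this convergence (Theorem 5.2). Positivity of the minimum, a simple consequence of unique continuation, rules out the perfect cloaking suggested by the computations in [15].

Bang-bang theorems are known for related problems. Karabash [13] and Osting and Weinstein [20] prove them for the optimization of resonances, where the gradient is determined by the square of a single mode. For general objectives the gradient is a product of state and adjoint state, and the bang-bang structure is often obtained from a hypothesis on the level sets of this switching function [5, 6]. The method closest to ours is due to Mazari, Nadin, and Privat [18]; see also the account in [17, Section 1.3]. They contradict the second-order necessary condition by oscillating perturbations that are supported where the bounds are inactive and that satisfy finitely many orthogonality conditions. We adopt this strategy. Blow-ups have also been combined with second-order conditions in [8], in order to study the regularity of optimal interfaces.

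The argument of [18] uses a positive state and a monotone objective, which give the leading part of the second variation a strict sign. In the cloaking problem the fields are complex, and this leading part *vanishes* wherever the bounds are inactive. We therefore identify the first nonvanishing term, whose order is not known in advance. Unique continuation in $2d$ variables shows that the order is finite. The symbol of that term is a nonconstant homogeneous harmonic polynomial divided by a power of $|\xi|$, so it must change sign. This mechanism plays a role similar to that of Goh's condition for singular arcs of ordinary differential equations [9].

### 1.1 Structure of the Paper

Section 2 contains the assumptions and the solution theory. The optimization problems and their second variation are the subject of Section 3. Section 4 proves the main theorem, and Section 5 applies it to rounding and filtering. Section 6 discusses the limits of the results.

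### 1.2 Notation

We write $B_r$ for the open ball of radius $r$ about the origin, $|A|$ for the Lebesgue measure of $A$, and $\chi_A$ for its indicator function. The pairing $\langle a,b\rangle=\int ab\,\mathrm dx$ is bilinear, without complex conjugation. Controls and their perturbations are real-valued and are extended by zero. Weak\* convergence in $L^\infty$ is denoted by $\rightharpoonup^*$.

The fundamental solution of $-\Delta$ is $\Gamma(z)=-\frac1{2\pi}\log|z|$ for $d=2$ and $\Gamma(z)=\frac1{4\pi|z|}$ for $d=3$. It scales according to

$$\Gamma(rz)=r^{2-d}\Gamma(z)+c_r,\tag{1.1}$$

where $c_r=-\frac1{2\pi}\log r$ for $d=2$ and $c_r=0$ for $d=3$.

We use interior elliptic estimates freely. In particular, if a sequence of functions and the sequence of their Laplacians are bounded in $L^\infty$ on an open set, then a subsequence converges locally uniformly. We also use strong unique continuation [1], [11, Section 17.2].

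**(UC)** *Let $O\subset\mathbb R^n$, $n\ge2$, be open and connected, let $b\in L^\infty(O)$, and let $v\in H^2_{loc}(O)$ satisfy $-\Delta v=bv$. If there is $x_0\in O$ such that $\|v\|_{L^2(x_0+B_r)}=O(r^\nu)$ as $r\to0$ for every $\nu\in\mathbb N$, then $v=0$.*

## 2 State Equation

The first two assumptions are in force throughout the paper.

**Assumption 2.1** (Domain and materials)**.** *The set $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The set $D_o\subset D$ is open and nonempty, and $D_c\subset D\setminus D_o$ is measurable with $|D_c|>0$. The wave number $k_0>0$ is arbitrary. The contrast $q\in L^\infty(D)$ is real and is positive a.e. in $D_c$. The set $W\subset\mathbb R$ of material values is finite, with $w_\ell:=\min W<w_u:=\max W$.*

If $q$ is only nonnegative, one may remove $\{q=0\}$ from $D_c$, since the control has no effect there.

**Assumption 2.2** (Incident wave)**.** *The incident wave $u_0$ is a random element of $L^2(D)$ with $0<\mathbb E\|u_0\|^2_{L^2(D)}<\infty$ that satisfies $-\Delta u_0-k_0^2u_0=0$ in $D$ almost surely.*

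For a single deterministic wave, as in [15], the expectation $\mathbb E$ can be ignored. Plane waves with any distribution of the angle of incidence are also covered.

**Assumption 2.3** (Exterior design region)**.** *There is a connected open set $\Omega$ with $D_c\subset\Omega\subset D\setminus D_o$ for which one of the following holds.*

*(a) The set $D\setminus\Omega$ is compact.*

*(b) There are a ball $B\subset D$ with center $x_*$ and a wedge $\mathcal C=\{\lambda_1>0,\ \lambda_2>0\}$, defined by linearly independent linear forms $\lambda_1,\lambda_2$, such that $D_o\cap B=(x_*+\mathcal C)\cap B$ and $B\setminus\overline{D_o}\subset\Omega$.*

Typically, $\Omega=D\setminus\overline{D_o}$ is connected and contains $D_c$. Then (a) means $\overline{D_o}\subset D$. Alternative (b) allows $D_o$ to reach $\partial D$, for example as a rectangle with a corner in $D$. No regularity of $D_c$ is required, and $D_c$ may surround or touch $D_o$.

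The set of relaxed controls is

$$\mathfrak D:=\{w\in L^\infty(D_c): w_\ell\le w\le w_u\text{ a.e.}\}.$$

It is convex and weakly\* sequentially compact. For a control $w$ we put $V_w:=k_0^2(1+qw)$ and $L_w:=-\Delta-V_w$.

### 2.1 Sommerfeld and Robin Conditions

The scattered field $u=S(w)$ solves either

$$L_wu=k_0^2qwu_0\ \text{ in }\mathbb R^d,\qquad \lim_{r\to\infty}r^{(d-1)/2}\sup_{|x|=r}|\partial_ru-ik_0u|=0,\tag{2.1}$$

or, in the weak sense,

$$L_wu=k_0^2qwu_0\ \text{ in }D,\qquad \partial_nu-ik_0u=0\ \text{ on }\partial D.\tag{2.2}$$

Our results apply to both equations.

We recall why the homogeneous problems have only the trivial solution for every real $w\in L^\infty(D_c)$. For (2.1), Green's formula shows that a homogeneous solution $v$ has zero flux $\operatorname{Im}\int\bar v\,\partial_nv$ through large spheres. By Rellich's theorem it vanishes outside a ball [7, Sections 2.5 and 3.4]. For (2.2), testing with $\bar v$ and taking imaginary parts gives $v|_{\partial D}=0$, so that the extension of $v$ by zero solves $L_wv=0$ in $\mathbb R^d$. In both cases (UC) gives $v=0$.

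Let $G_0:L^2(D)\to H^1(D)$ be the solution operator of $-\Delta-k_0^2$ under the chosen condition. For (2.1) it is the volume potential of the outgoing fundamental solution, which is bounded into $H^2(D)$. For (2.2) it exists by the Fredholm alternative and factors through the compact embedding of $L^2(D)$ into $H^1(D)^*$. In both cases $G_0$ is compact and is symmetric with respect to $\langle\cdot,\cdot\rangle$.

With $A_wv:=G_0(k_0^2qwv)$, the state equation for the total field $U(w):=S(w)+u_0$ reads

$$(I-A_w)U(w)=u_0.\tag{2.3}$$

### 2.2 Properties of the Solution Operator

The following facts are standard. We include their proof to make clear that $k_0$ need not be small.

**Proposition 2.4.** *For every real $w\in L^\infty(D_c)$, the operator $I-A_w$ is invertible on $L^2(D)$, and the following hold.*

1. *The operator $G_w:=(I-A_w)^{-1}G_0$ is symmetric and satisfies $L_wG_wg=g$ in $D$. Moreover, $G_wL_wv=v$ for all $v\in H^2(D)$ with compact support in $D$.*
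2. *If $w_n\rightharpoonup^*w$ in $\mathfrak D$, then $\mathbb E\|S(w_n)-S(w)\|^2_{H^1(D)}\to0$.*
3. *For every nonempty open set $O\subset D$, we have $\mathbb E\|U(w)\|^2_{L^2(O)}>0$.*

*Proof.* The operator $A_w$ is compact, and $I-A_w$ is injective by the uniqueness just shown. Thus $I-A_w$ is invertible.

Symmetry of $G_w$ follows from $(I-G_0b)^{-1}G_0=G_0(I-bG_0)^{-1}$ with $b=k_0^2qw$. The identity $G_wg=G_0(g+bG_wg)$ gives $L_wG_wg=g$. For compactly supported $v$ we have $G_0L_wv=(I-A_w)v$. This proves the first claim.

The inverses are uniformly bounded on $\mathfrak D$. Otherwise there are $w_n\rightharpoonup^*w$ and unit vectors $v_n$ with $v_n-A_{w_n}v_n\to0$. By compactness of $G_0$, a subsequence of $(v_n)_n$ converges in $L^2(D)$ to a unit vector $v$. Then $w_nv_n\rightharpoonup wv$, and so $v=A_wv$, which is impossible.

If now $w_n\rightharpoonup^*w$, then for every realization of $u_0$,

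$$U(w_n)-U(w)=(I-A_{w_n})^{-1}(A_{w_n}-A_w)U(w)\to0\quad\text{in }L^2(D).$$

It follows that $S(w_n)=G_0(k_0^2qw_nU(w_n))\to S(w)$ in $H^1(D)$. Since $\|S(w_n)\|_{H^1(D)}\le C\|u_0\|_{L^2(D)}$, dominated convergence gives the second claim.

Finally, if $U(w)$ vanishes on $O$, then it vanishes on $D$ by $L_wU(w)=0$ and (UC). By (2.3) this forces $u_0=0$, which proves the third claim. □

## 3 Optimal Design of Cloaks

With the reduced objective $f(w):=\frac12\mathbb E\|U(w)\|^2_{L^2(D_o)}$, the integer problem is

$$\inf_w f(w)\quad\text{s.t.}\quad w(x)\in W\text{ for a.a. }x\in D_c,\tag{P}$$

and its relaxation is

$$\min_w f(w)\quad\text{s.t.}\quad w\in\mathfrak D.\tag{R}$$

By Proposition 2.4, $f$ is weakly\* sequentially continuous and positive on $\mathfrak D$. Hence (R) has a minimizer and a positive optimal value.

**Definition 3.1.** *A control is* bang-bang *if its values lie in $\{w_\ell,w_u\}$ a.e. in $D_c$.* Local minimizers *of* (P) *and* (R) *are understood with respect to the $L^1$ norm. A control $w\in\mathfrak D$ is a* directional minimizer *of* (R) *if for every $v\in\mathfrak D$ there is $t_v\in(0,1]$ such that $f(w+t(v-w))\ge f(w)$ for $0\le t\le t_v$.*

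A control that is locally optimal for (R) in any $L^s$ norm, $1\le s\le\infty$, is a directional minimizer.

### Second-Order Expansion

Fix $w\in\mathfrak D$ and abbreviate $V=V_w$, $L=L_w$, $G=G_w$, and $U=U(w)$. We define the adjoint state and a two-point version of the switching function by

$$p:=G(\chi_{D_o}\overline U),\qquad K(x,y):=\tfrac12\,\mathbb E\operatorname{Re}\big(p(x)U(y)+U(x)p(y)\big).$$

On compact subsets of $D$, the $H^2$ norms of $U$ and $p$ are bounded by $C\|u_0\|_{L^2(D)}$. Since $d\le3$, the real symmetric function $K$ is continuous and belongs to $H^2_{loc}(D\times D)$, and each $K(\cdot,y)$ belongs to $H^2_{loc}(D)$. Because $V$ is real, $L$ commutes with taking real parts. For every $y\in D$ we therefore have

$$LK(\cdot,y)=\chi_{D_o}v_y,\qquad Lv_y=0,\qquad\text{where }v_y:=\tfrac12\mathbb E\operatorname{Re}\big(\overline{U(\cdot)}\,U(y)\big).\tag{3.1}$$

In particular, with $\Omega$ as in Assumption 2.3,

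$$-(\Delta_x+\Delta_y)K=(V(x)+V(y))K\quad\text{in }\Omega\times\Omega.\tag{3.2}$$

**Lemma 3.2.** *Let $h\in L^\infty(D_c)$ and $e:=k_0^2qh$. As $t\to0$,*

$$f(w+th)=f(w)+t\int K(x,x)e(x)\,\mathrm dx+t^2Q(e)+O(|t|^3),$$

*where*

$$Q(e):=\mathbb E\Big[\tfrac12\|G(eU)\|^2_{L^2(D_o)}+\operatorname{Re}\langle ep,G(eU)\rangle\Big].\tag{3.3}$$

*Proof.* We have $I-A_{w+th}=(I-A_w)(I-tGe)$. The Neumann series gives

$$U(w+th)=U+tG(eU)+t^2G(eG(eU))+O(|t|^3\|u_0\|_{L^2(D)})$$

in $L^2(D)$. We insert this into $f$ and use $\langle\chi_{D_o}\overline U,Gg\rangle=\langle p,g\rangle$. □

## 4 Exactness of the Relaxation

At a minimizer, $K(x,x)$ vanishes where the bounds are inactive. Our aim is to show that $Q$ takes negative values on any such set of positive measure. We first prove that $K$ does not vanish identically. We then analyze a model form that arises from $Q$ by blow-up, and finally we transfer its negative directions to $Q$.

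### 4.1 Nondegeneracy of the Kernel

Blow-ups will be taken along the radii provided by the following elementary lemma.

**Lemma 4.1.** *Let $m:(0,r_0]\to[0,\infty)$ be nondecreasing, and let $m(r)/r^\nu$ be unbounded for some $\nu\in\mathbb N$. Then there is a sequence of radii $r\to0$ with*

$$m(r)\ge r^\nu\quad\text{and}\quad m(2r)\le2^\nu m(r).\tag{4.1}$$

*Proof.* Let $r_i=2^{-i}r_0$. By monotonicity, the numbers $a_i=m(r_i)/r_i^\nu$ are unbounded. Hence $a_i\ge\max\{1,a_0,\dots,a_{i-1}\}$ for infinitely many $i$, and the corresponding $r_i$ satisfy (4.1). □

The next lemma is the only place where alternatives (a) and (b) are used. Case (b) is an instance of the principle that sources with corners radiate; see [3]. Its last step is an orthogonality argument in the manner of Brelot and Choquet [4].

**Lemma 4.2.** *Let Assumption 2.3 hold. For every $w\in\mathfrak D$, the function $K$ does not vanish identically on $\Omega\times\Omega$.*

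*Proof.* Suppose that it does. By Proposition 2.4, there is $y\in\Omega$ with $\mathbb E|U(y)|^2>0$. According to (3.1), the real functions $\psi:=K(\cdot,y)$ and $v:=v_y$ satisfy

$$L\psi=\chi_{D_o}v,\qquad Lv=0,\qquad\psi|_\Omega=0,\qquad v(y)>0.$$

In case (a), $\psi$ has compact support in $D$. Therefore

$$\int_{D_o}v^2\,\mathrm dx=\langle L\psi,v\rangle=\langle\psi,Lv\rangle=0.$$

By (UC) we obtain $v=0$ in $D$, a contradiction.

In case (b), we take $x_*=0$ and set $m(r):=\sup_{B_r}(|\psi|+r^2|v|)$. Since $v\neq0$, (UC) shows that Lemma 4.1 applies. Along its radii, the functions $\psi(r\,\cdot)/m(r)$ and $r^2v(r\,\cdot)/m(r)$ are bounded on $B_2$, and so are their Laplacians. A subsequence converges locally uniformly to a pair $(\psi_0,v_0)$ with $\sup_{B_1}(|\psi_0|+|v_0|)=1$ and

$$-\Delta\psi_0=\chi_{\mathcal C}v_0,\quad\Delta v_0=0\ \text{ in }B_2,\qquad\psi_0=0\ \text{ in }B_2\setminus\overline{\mathcal C}.$$

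If $v_0$ were zero, then $\psi_0$ would be harmonic and hence zero as well. Thus $v_0\ne0$.

For $i=1,2$, the Cauchy–Kovalevskaya theorem gives an analytic solution $\psi_i$ of $-\Delta\psi_i=v_0$ in a small ball $B_\varepsilon$, with zero Cauchy data on $\{\lambda_i=0\}$. Near a point of $B_\varepsilon$ on the face $\{\lambda_i=0,\ \lambda_{3-i}>0\}$, the function $\psi_0-\chi_{\{\lambda_i>0\}}\psi_i$ is harmonic and vanishes on one side of the face. It therefore vanishes near that point. By analyticity, $\psi_0=\psi_i$ in the connected set $\mathcal C\cap B_\varepsilon$, and consequently $\psi_1=\psi_2$ in $B_\varepsilon$.

This common function is nonzero and biharmonic, and it has zero Cauchy data on both hyperplanes. Any nonzero homogeneous term of its Taylor series is thus a biharmonic polynomial of the form $\lambda_1^2\lambda_2^2\Pi$, of some degree $n\ge4$. A homogeneous biharmonic polynomial of degree $n$ can be written as $H_n+|x|^2H_{n-2}$, with $H_n$ and $H_{n-2}$ harmonic and homogeneous of the indicated degrees. On the unit sphere it is therefore orthogonal to $\Pi$, which has degree $n-4$. This gives $\int_{\mathbb S^{d-1}}\lambda_1^2\lambda_2^2\Pi^2=0$, a contradiction. □

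### 4.2 A Model Quadratic Form

**Lemma 4.3.** *Let $K_0\ne0$ be a real harmonic function on $B_2\times B_2\subset\mathbb R^{2d}$. Suppose that $K_0(x,y)=K_0(y,x)$ and that $K_0(x,x)\le0$ for $x\in B_1$. Then*

$$Q_0(\phi):=\iint K_0(x,y)\Gamma(x-y)\phi(x)\phi(y)\,\mathrm dx\,\mathrm dy$$

*is negative definite on subspaces of $C_c^\infty(B_1;\mathbb R)$ of every finite dimension.*

*Proof.* For $s\in B_1$, consider the Taylor expansion

$$K_0(s+z/2,\,s-z/2)=\sum_{j\ge0}P_j(s;z),$$

where $P_j(s;\cdot)$ is a homogeneous polynomial of degree $j$. Since $K_0$ is analytic and nonzero, there is a smallest $j$ for which $P_j$ does not vanish identically. By symmetry, $j$ is even. Choose $s_0\in B_1$ with $P:=P_j(s_0;\cdot)\ne0$.

If $j=0$, then $P$ is a negative constant. If $j\ge2$, we use $\Delta_x+\Delta_y=\frac12\Delta_s+2\Delta_z$ and compare terms of degree $j-2$ in $z$. This gives

$$2\Delta_zP_j=-\tfrac12\Delta_sP_{j-2}=0.$$

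In this case $P$ is harmonic and has mean zero on the unit sphere, so it takes both signs.

We first treat the translation-invariant form

$$Q_P(\phi):=\iint(P\Gamma)(x-y)\phi(x)\phi(y)\,\mathrm dx\,\mathrm dy.$$

Away from the origin, the Fourier transform of $\Gamma$ is $|\xi|^{-2}$. For a homogeneous harmonic polynomial of degree $j$, Hobson's identity states that $P(\partial)\,g(|\xi|^2)=2^jP(\xi)\,g^{(j)}(|\xi|^2)$. Hence

$$\widehat{P\Gamma}(\xi)=P(i\partial)|\xi|^{-2}=(-4)^{j/2}j!\,\frac{P(\xi)}{|\xi|^{2j+2}}\qquad\text{for }\xi\ne0.$$

A distribution supported at the origin is annihilated by a sufficiently high power of $|\xi|^2$. For a large integer $\kappa$, we thus have, on all of $\mathbb R^d$,

$$|\xi|^{4\kappa}\,\widehat{P\Gamma}=a,\qquad a(\xi):=(-4)^{j/2}j!\,P(\xi)\,|\xi|^{4\kappa-2j-2}.$$

The polynomial $a$ is real, even, and homogeneous. Both for $j=0$ and for $j\ge2$, there is $\xi_0\ne0$ with $a(\xi_0)<0$.

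For $\psi\in C_c^\infty(B_1;\mathbb R)$ we obtain $Q_P(\Delta^\kappa\psi)=\langle\psi,a(-i\partial)\psi\rangle$. Let $\zeta$ range over an $n$-dimensional subspace of $C_c^\infty(B_1;\mathbb R)$, and take $\psi(x)=\zeta(x)\cos(\tau\xi_0\cdot x)$. The product rule and the Riemann–Lebesgue lemma give

$$\tau^{-\deg a}\,Q_P(\Delta^\kappa\psi)\to\tfrac12a(\xi_0)\|\zeta\|_{L^2}^2\qquad\text{as }\tau\to\infty,$$

uniformly on the unit sphere of that subspace. For one large $\tau$, the functions $\Delta^\kappa\psi$ therefore form an $n$-dimensional space $Z'$ on which $Q_P$ is negative definite.

To return to $Q_0$, we note that the minimality of $j$ implies

$$K_0(s_0+\varepsilon x,s_0+\varepsilon y)=\varepsilon^j\big(P(x-y)+O(\varepsilon)\big)$$

uniformly on $B_1\times B_1$. For $\phi\in Z'$ and $\phi_\varepsilon:=\phi((\cdot-s_0)/\varepsilon)$, it follows from (1.1) that

$$\varepsilon^{-d-2-j}Q_0(\phi_\varepsilon)=Q_P(\phi)+O(\varepsilon|\log\varepsilon|)\,\|\phi\|_{L^\infty}^2.$$

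For small $\varepsilon$, the space $\{\phi_\varepsilon:\phi\in Z'\}$ has the required properties. □

### 4.3 Negative Directions of the Second Variation

The function $K$ may vanish to high order at the point of blow-up. The long-range contributions to $Q$, including the nonnegative first term of (3.3), must then be suppressed to an even higher order. The next lemma allows us to do so with a number of linear conditions that does not depend on the scale.

Let $\mathcal H(t)$ be the closed subspace of $L^2(B_t;\mathbb R)$ that consists of the solutions of $Lv=0$ in $B_t$.

**Lemma 4.4.** *Let $B_\varrho\subset D$ with $\varrho\le1$, and let $N\in\mathbb N$. There is $n\in\mathbb N$ with the following property. For every $r\in(0,\varrho/2]$, there is a subspace $Y_r\subset\mathcal H(\varrho)$ of dimension at most $2n$ such that*

$$\|v\|_{L^2(B_r)}\le(2r/\varrho)^N\|v\|_{L^2(B_\varrho)}\quad\text{for all }v\in\mathcal H(\varrho)\text{ orthogonal to }Y_r.$$

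*Proof.* For $t\le\varrho$, the restriction operator $\mathcal R_t:\mathcal H(t)\to\mathcal H(t/2)$ has norm at most one. Caccioppoli's inequality gives

$$\|\nabla v\|_{L^2(B_{t/2})}\le Ct^{-1}\|v\|_{L^2(B_t)}\qquad\text{for }v\in\mathcal H(t).$$

After rescaling, $\mathcal R_t$ is therefore a uniformly bounded operator followed by the compact embedding of $H^1(B_{1/2})$ into $L^2(B_{1/2})$. Hence there is $n$, independent of $t$, such that the $n$th singular value satisfies $\sigma_n(\mathcal R_t)\le4^{-N}$.

Choose $J\ge1$ with $2^{-J-1}\varrho<r\le2^{-J}\varrho$. The restriction $\mathcal R:\mathcal H(\varrho)\to\mathcal H(2^{-J}\varrho)$ is a product of $J$ operators $\mathcal R_t$. Horn's inequality [12] states that $\prod_{i\le l}\sigma_i(AB)\le\prod_{i\le l}\sigma_i(A)\sigma_i(B)$ for compact operators between Hilbert spaces. It yields

$$\sigma_{2n}(\mathcal R)^{2n}\le\prod_{i=1}^{2n}\sigma_i(\mathcal R)\le4^{-NnJ}.$$

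Thus $\sigma_{2n}(\mathcal R)\le2^{-NJ}\le(2r/\varrho)^N$. We take for $Y_r$ the span of the first $2n$ right singular vectors of $\mathcal R$. □

**Proposition 4.5.** *Let Assumption 2.3 hold, and let $w\in\mathfrak D$. Let $E\subset D_c$ be measurable with $|E|>0$ and $K(x,x)\le0$ for a.a. $x\in E$. Then $Q$ is negative definite on subspaces of $L^\infty(E)$ of every finite dimension.*

*Proof.* We place the origin at a point of $E$ with Lebesgue density one. The sets $E_r:=B_1\cap r^{-1}E$ then satisfy $|B_1\setminus E_r|\to0$ as $r\to0$.

*Step 1: Blow-up of $K$.* Let $m(r):=\sup_{B_r\times B_r}|K|$. We apply (UC) to (3.2) on the connected set $\Omega\times\Omega$. Together with Lemma 4.2, it shows that $m(r)/r^\nu$ is unbounded for some $\nu\in\mathbb N$. From now on, $r$ runs through a sequence that satisfies (4.1).

The functions $K_r(x,y):=K(rx,ry)/m(r)$ are bounded by $2^\nu$ on $B_2\times B_2$, and their Laplacians are $O(r^2)$ there. A subsequence converges locally uniformly to a symmetric harmonic function $K_0$ with $\sup_{B_1\times B_1}|K_0|=1$. Since $K_r(x,x)\le0$ a.e. on $E_r$, we have $K_0(x,x)\le0$ on $B_1$. Hence Lemma 4.3 applies to $K_0$.

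*Step 2: A real local inverse of $L$.* Let $B:=B_{4\varrho}$, and let $\mathcal N$ be the integral operator on $L^2(B)$ with kernel $\Gamma(x-y)$. Fix $\varrho\le1$ so small that $\overline B\subset\Omega$ and $\|\mathcal N\|\,\|V\|_{L^\infty}<1$. Define

$$G_B:=\mathcal N(I-V\mathcal N)^{-1}=\mathcal N+\mathcal N\mathcal T\mathcal N,\qquad\mathcal T:=V(I-\mathcal NV)^{-1}.$$

The operator $G_B$ is real and symmetric, maps $L^2(B)$ into $H^2(B)$, and satisfies $LG_Bg=g$ in $B$. Its kernel is $\Gamma(x-y)+F(x,y)$, where

$$F(x,y):=\langle\Gamma(x-\cdot),\mathcal T\,\Gamma(y-\cdot)\rangle.$$

The function $F$ is real and symmetric. It is continuous because $x\mapsto\Gamma(x-\cdot)$ is continuous with values in $L^2(B)$ for $d\le3$.

*Step 3: Removal of the long-range terms.* Set $N:=\nu+d+3$, and take $n$ and $Y_r$ from Lemma 4.4. Consider $e\in L^\infty(B_r)$ with $\|e\|_{L^\infty}\le1$ that satisfies

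$$\int ev\,\mathrm dx=0\quad\text{and}\quad\int evv'\,\mathrm dx=0\qquad\text{for all }v,v'\in Y_r.\tag{4.2}$$

These are at most $n_0:=2n+4n^2$ real linear conditions. The constants below do not depend on $r$, on $e$, or on the realization of $u_0$.

Splitting elements of $\mathcal H(\varrho)$ into their components in $Y_r$ and in its orthogonal complement, we obtain from (4.2) and Lemma 4.4 that

$$\Big|\int ev\Big|\le Cr^N\|v\|_{L^2(B_\varrho)},\qquad\Big|\int evv'\Big|\le Cr^N\|v\|_{L^2(B_\varrho)}\|v'\|_{L^2(B_\varrho)}\tag{4.3}$$

for all $v,v'\in\mathcal H(\varrho)$. By taking real and imaginary parts, (4.3) extends to complex solutions. In particular, it applies to $U$ and $p$, so that

$$\iint K(x,y)e(x)e(y)\,\mathrm dx\,\mathrm dy=\mathbb E\operatorname{Re}\big(\langle e,p\rangle\langle e,U\rangle\big)=O(r^{2N}).\tag{4.4}$$

Let $z:=G_B(eU)$ and $A:=B\setminus\overline{B_\varrho}$. For $g\in L^2(A)$, the function $G_Bg$ solves the homogeneous equation in $B_\varrho$. Symmetry and (4.3) give

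$$|\langle z,g\rangle|=\Big|\int eU\,G_Bg\Big|\le Cr^N\|u_0\|_{L^2(D)}\|g\|_{L^2(A)}.$$

Thus $\|z\|_{L^2(A)}\le Cr^N\|u_0\|_{L^2(D)}$.

Choose $\eta\in C_c^\infty(B_{3\varrho})$ with $\eta=1$ on $B_{2\varrho}$. Then

$$L(\eta z)=eU+g_1,\qquad g_1:=-2\nabla\eta\cdot\nabla z-z\Delta\eta.$$

Since $Lz=0$ in $A$, Caccioppoli's inequality gives $\|g_1\|_{L^2(D)}\le Cr^N\|u_0\|_{L^2(D)}$. By the first claim of Proposition 2.4,

$$G(eU)=\eta z-Gg_1.$$

We insert this into (3.3). The function $\eta z$ vanishes on $D_o$ and equals $z$ on the support of $e$. Since the kernel of $G_B$ is real and symmetric, we arrive at

$$Q(e)=\iint K(x,y)\big(\Gamma(x-y)+F(x,y)\big)e(x)e(y)\,\mathrm dx\,\mathrm dy+O(r^N).\tag{4.5}$$

*Step 4: Comparison with the model form.* Let $n_1\in\mathbb N$. Lemma 4.3 provides a space $Z\subset C_c^\infty(B_1;\mathbb R)$ of dimension $n_0+n_1$ and a number $\gamma>0$ such that $Q_0(\phi)\le-\gamma\|\phi\|^2_{L^\infty}$ on $Z$. Neither depends on $r$.

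Put $e_\phi:=\chi_E\,\phi(\cdot/r)$. The functions $\phi\in Z$ for which $e_\phi$ satisfies (4.2) form a subspace $Z_r$ of dimension at least $n_1$. By (1.1),

$$\Gamma(r(x-y))+F(rx,ry)=r^{2-d}\big(\Gamma(x-y)+F_r(x,y)\big)+c_r+F(0,0),$$

where $F_r(x,y):=r^{d-2}(F(rx,ry)-F(0,0))$ tends to zero uniformly on $B_1\times B_1$. By (4.4), the constant $c_r+F(0,0)$ contributes only $O(r^{2N}|\log r|)$ to (4.5).

We rescale (4.5) and use $r^{d+2}m(r)\ge r^{N-1}$. For $\phi\in Z_r$ with $\|\phi\|_{L^\infty}=1$, this gives

$$\frac{Q(e_\phi)}{r^{d+2}m(r)}=\iint_{E_r\times E_r}K_r(x,y)\big(\Gamma(x-y)+F_r(x,y)\big)\phi(x)\phi(y)\,\mathrm dx\,\mathrm dy+O(r).$$

On $B_1\times B_1$, the function $\Gamma(x-y)$ is integrable, $K_r\to K_0$ uniformly, and $\chi_{E_r\times E_r}\to1$ in measure. The right-hand side is therefore $Q_0(\phi)+o(1)$, uniformly in $\phi$, and it is at most $-\gamma/2$ for small $r$. For such $r$, the linear map $\phi\mapsto e_\phi$ is injective on $Z_r$, and $Q$ is negative definite on its image. □

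### 4.4 Existence and Structure of Optimal Designs

We can now prove the main theorem.

**Theorem 4.6.** *Let Assumptions 2.1–2.3 hold, and let* (P) *and* (R) *be governed by* (2.1) *or by* (2.2)*.*

1. *Every directional minimizer of* (R) *is bang-bang.*
2. *The problems* (P) *and* (R) *have the same global minimizers and the same local minimizers, all of which are bang-bang. In particular,* (P) *admits a minimizer, and $\min(\mathrm P)=\min(\mathrm R)>0$.*
3. *Every minimizing sequence of* (P) *or* (R) *has a subsequence that converges to a global minimizer in $L^s(D_c)$ for all $1\le s<\infty$.*

*Proof.* Let $w$ be a directional minimizer that is not bang-bang. For some $\delta>0$, the set

$$E:=\{x\in D_c: w_\ell+\delta\le w(x)\le w_u-\delta,\ q(x)\ge\delta\}\tag{4.6}$$

has positive measure. For $e\in L^\infty(E)$, put $h:=e/(k_0^2q)$. Both $w+th$ and $w-th$ lie in $\mathfrak D$ for small $t$. Lemma 3.2 therefore gives $\int K(x,x)e(x)\,\mathrm dx=0$ and $Q(e)\ge0$. Hence $K(x,x)=0$ a.e. on $E$, and $Q$ is nonnegative on $L^\infty(E)$. This contradicts Proposition 4.5 and proves the first claim.

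It follows that every local or global minimizer of (R) is feasible for (P), and is thus a minimizer of (P) of the same kind. Since (R) has a global minimizer, the optimal values agree, and so do the sets of global minimizers. Positivity was noted in Section 3.

Conversely, let $w^*$ minimize $f$ among the $W$-valued controls at $L^1$ distance less than $\varepsilon$ from $w^*$. Let $w\in\mathfrak D$ satisfy $\|w-w^*\|_{L^1}<\varepsilon$. Define $w^-(x)$ as the largest element of $W$ that is at most $w(x)$, and $w^+(x)$ as the smallest that is at least $w(x)$. Write $w=\theta w^-+(1-\theta)w^+$ with measurable $\theta:D_c\to[0,1]$. By the weak\* density of indicator functions, there are sets $E_n\subset D_c$ with $\chi_{E_n}\rightharpoonup^*\theta$. The $W$-valued controls

$$w_n:=\chi_{E_n}w^-+(1-\chi_{E_n})w^+$$

converge weakly\* to $w$. Because $w^*$ is $W$-valued, we have $|w_n-w^*|=\operatorname{sign}(w-w^*)(w_n-w^*)$. Consequently $\|w_n-w^*\|_{L^1}\to\|w-w^*\|_{L^1}<\varepsilon$, and so $f(w)=\lim f(w_n)\ge f(w^*)$. Thus $w^*$ is a local minimizer of (R), which completes the second claim.

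For the third claim we use the classical fact that weak convergence to an extreme point is strong (cf. [22]). If $w^*$ is bang-bang and $w_n\rightharpoonup^*w^*$ in $\mathfrak D$, then

$$\|w_n-w^*\|_{L^1(D_c)}=\int_{D_c}\big(\chi_{\{w^*=w_\ell\}}-\chi_{\{w^*=w_u\}}\big)(w_n-w^*)\,\mathrm dx\to0.\tag{4.7}$$

Boundedness in $L^\infty$ gives convergence in $L^s$ for all $s<\infty$. Every minimizing sequence has a weak\* accumulation point. That point is a global minimizer of (R) and is therefore bang-bang. □

Since Proposition 4.5 only requires an inequality on the diagonal, it also covers a limit on the amount of material.

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, add the constraint $\int_{D_c}w\,\mathrm dx\le c$ to* (P) *and* (R)*, where $c\ge w_\ell|D_c|$. Then every local minimizer of the constrained relaxation is bang-bang, and both constrained problems attain the same minimum.*

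*Proof.* Suppose that a local minimizer is not bang-bang, and define $E$ by (4.6). Small nonpositive perturbations supported in $E$ are feasible, so Lemma 3.2 gives $K(x,x)\le0$ a.e. on $E$. By Proposition 4.5, $Q$ is negative definite on a two-dimensional subspace of $L^\infty(E)$. This subspace contains some $e\ne0$ with $\int_Ee/q\,\mathrm dx=0$. Both directions $\pm e/(k_0^2q)$ are feasible, and at least one of them decreases $f$, a contradiction. The constrained relaxation has a global minimizer by weak\* compactness, and the last claim follows. □

### 4.5 The Role of the Geometry

If the protected region encloses the design region, then the bang-bang property can fail.

**Example 4.8.** Consider (2.1) with $d=3$, $k_0=1$, $q=1$, and $W=\{0,9\}$. With $r=|x|$, let

$$D=B_5,\qquad D_c=B_{\pi/2},\qquad D_o=\{3\pi/4<r<5\pi/4\},\qquad u_0=\frac{\sin r}{r}.$$

We claim that the constant control $w=8$ is a global minimizer of (R).

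For any $w\in\mathfrak D$, the total field in $r>\pi/2$ has an expansion

$$U=\frac{\beta e^{ir}-e^{-ir}}{2ir}+\sum_{l\ge1}h^{(1)}_l(r)\,Y_l(x/r),$$

where $\beta\in\mathbb C$, the $h_l^{(1)}$ are spherical Hankel functions, and $Y_l$ is a spherical harmonic of degree $l$. Since $V_w$ is real, the flux of $U$ through large spheres vanishes. This means that

$$\sum_{l\ge1}\|Y_l\|^2_{L^2(\mathbb S^2)}=\pi(1-|\beta|^2),$$

and in particular $|\beta|\le1$. Using $r|h_l^{(1)}(r)|\ge1$ (see [19, §10.49(iv)]), we find

$$2f(w)\ge\pi\int_{3\pi/4}^{5\pi/4}\big(|\beta e^{ir}-e^{-ir}|^2+1-|\beta|^2\big)\,\mathrm dr=\pi(\pi-2\operatorname{Re}\beta)\ge\pi(\pi-2).$$

For $w=8$, the total field is $-\sin(3r)/r$ in $D_c$ and $\sin(r)/r$ outside, because these functions have the same Cauchy data at $r=\pi/2$. Hence $2f(w)=\pi(\pi-2)$, which proves the claim.

## 5 Asymptotics of Rounding and Filtering

We now consider the method of [15, Algorithm 1]. Its $n$th iteration computes a relaxed control $w_n^R\in\mathfrak D$, rounds it to a $W$-valued control $w_n^S$, and filters the result to obtain $w_n^F$.

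### 5.1 Sum-Up Rounding

The rounding grids are ordered finite partitions $T^{(n)}=(T_i^{(n)})_i$ of $D_c$ into sets of positive measure. We call them *order conserving* if their maximal cell diameter $h_n$ tends to zero and if, for $n\ge m$, every cell of $T^{(m)}$ is a union of consecutive cells of $T^{(n)}$. Dyadic cubes that are ordered along a Hilbert curve and intersected with $D_c$ are an example [16].

We need only one property of SUR; see [21] and [15, Proposition 4.4]. For any representation of $w_n^R$ as a pointwise convex combination of the material values, SUR returns a cellwise constant, $W$-valued control $w_n^S$ with

$$\max_i\Big|\int_{T_1^{(n)}\cup\dots\cup T_i^{(n)}}(w_n^S-w_n^R)\,\mathrm dx\Big|\le C_W\max_i|T_i^{(n)}|,\tag{5.1}$$

where $C_W$ depends only on $W$.

### 5.2 Median Filtering

We omit the index $n$ in this subsection. Given points $x_i\in T_i$ and a radius $r>0$, let

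$$\Lambda_i:=\bigcup\{T_j:|x_j-x_i|<r\}.$$

The value of $w^F$ on $T_i$ is a median of $w^S$ over $\Lambda_i$, that is, a minimizer $\mu_i$ of $\mu\mapsto\int_{\Lambda_i}|w^S-\mu|\,\mathrm dx$ over $\mathbb R$. This function is convex and piecewise affine with breakpoints in $W$, so we can and do choose $\mu_i\in W$. For a uniform grid of squares with centers $x_i$, this is the median over the neighborhoods described in [15, Section 4.5].

**Lemma 5.1.** *Let $g:\mathbb R^d\to\mathbb R$ be uniformly continuous with modulus of continuity $\omega_g$, and let $h$ be the maximal cell diameter. Then*

$$\|w^F-g\|_{L^1(D_c)}\le C_d\|w^S-g\|_{L^1(D_c)}+3|D_c|\,\omega_g(r+h),$$

*where $C_d$ depends only on $d$.*

*Proof.* The triangle inequality and the minimality of $\mu_i$ give

$$|\Lambda_i|\,|\mu_i-g(x_i)|\le2\int_{\Lambda_i}|w^S-g(x_i)|\,\mathrm dx.$$

Hence

$$\int_{T_i}|w^F-g|\,\mathrm dx\le2\frac{|T_i|}{|\Lambda_i|}\int_{\Lambda_i}|w^S-g|\,\mathrm dx+3|T_i|\,\omega_g(r+h).$$

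After summation over $i$, the integral of $|w^S-g|$ over $T_j$ carries the weight $2\sum_{i:|x_i-x_j|<r}|T_i|/|\Lambda_i|$. We cover $x_j+B_r$ by sets of diameter less than $r$, whose number depends only on $d$. If $A$ is one of these sets and $x_i\in A$, then $\Lambda_i$ contains every $T_l$ with $x_l\in A$. Thus $\sum_{i:x_i\in A}|T_i|/|\Lambda_i|\le1$, which bounds the weight. □

### 5.3 Norm Convergence

**Theorem 5.2.** *Let Assumptions 2.1–2.3 hold, let the rounding grids be order conserving, and let the filter radii $r_n>0$ tend to zero. Suppose that $w_n^R\rightharpoonup^*w^*$ along a subsequence, where $w^*$ is a directional minimizer of* (R)*. Then $w^*$ is feasible for* (P)*, and along the same subsequence*

$$w_n^R\to w^*,\qquad w_n^S\to w^*,\qquad w_n^F\to w^*\qquad\text{in }L^s(D_c),\quad1\le s<\infty.$$

*For each of the three sequences, the states converge to $S(w^*)$ in $H^1(D)$ in mean square, and the objective values converge to $f(w^*)$.*

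*Proof.* By Theorem 4.6, $w^*$ is bang-bang. By (5.1) and order conservation, the integral of $w_n^S-w_n^R$ over any fixed cell of any grid tends to zero. The indicator functions of these cells span a dense subspace of $L^1(D_c)$, since $h_n\to0$. Therefore $w_n^S-w_n^R\rightharpoonup^*0$, and (4.7) gives the $L^1$ convergence of $w_n^R$ and $w_n^S$.

For every $g\in C_c(\mathbb R^d)$, Lemma 5.1 now yields

$$\limsup_n\|w_n^F-w^*\|_{L^1(D_c)}\le(C_d+1)\|w^*-g\|_{L^1(D_c)}.$$

The right-hand side can be made arbitrarily small. Convergence in $L^s$ follows from boundedness, and Proposition 2.4 gives the remaining claims. □

Since $W$ is finite, the sets $\{w_n^S\ne w^*\}$ and $\{w_n^F\ne w^*\}$ have measure tending to zero along the subsequence. No relation between $r_n$ and $h_n$ is needed.

The hypothesis on $w^*$ holds for every weak\* accumulation point if $f(w_n^R)\to\min(\mathrm R)$. It also holds if the discretized relaxations are solved locally with a uniform radius.

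**Proposition 5.3.** *Let $\mathfrak D_n\subset\mathfrak D$ be convex sets such that every $v\in\mathfrak D$ is the weak\* limit of a sequence $v_n\in\mathfrak D_n$. Let $f_n:\mathfrak D_n\to\mathbb R$ satisfy $\sup_{\mathfrak D_n}|f_n-f|\to0$. Suppose that $w_n^R\in\mathfrak D_n$ and that, for some $\delta>0$ and $\varepsilon_n\to0$,*

$$f_n(w_n^R)\le f_n(v)+\varepsilon_n\quad\text{for all }v\in\mathfrak D_n\text{ with }\|v-w_n^R\|_{L^\infty}\le\delta.$$

*Then every weak\* accumulation point of $(w_n^R)_n$ is a directional minimizer of* (R)*.*

*Proof.* Let $w^*$ be such a point, and let $v_n\rightharpoonup^*v$ with $v_n\in\mathfrak D_n$. For $0\le t\le\min\{1,\delta/(w_u-w_\ell)\}$, the control $w_n^R+t(v_n-w_n^R)$ is an admissible competitor. Passing to the limit along the subsequence gives $f(w^*)\le f(w^*+t(v-w^*))$. □

## 6 Conclusion

Under Assumption 2.3, relaxing the cloaking problem changes neither its optimal value nor its local and global minimizers. An optimal cloak exists, and it consists of the two extreme materials only. Whenever the relaxed iterates converge weakly\* to a local minimizer, sum-up rounding and median filtering with vanishing radius recover that design in norm.

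These results are qualitative. They give no convergence rate and no regularity of the material interface. The negative curvature found in Proposition 4.5 may be very weak and may appear only on very fine scales, so fractional solutions on a fixed grid, such as those computed in [15], are compatible with Theorem 4.6. The proof also relies on real coefficients and on a common wave number for all incident waves. Absorbing materials and broadband objectives are not covered.
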